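# Nested Decomposition with Parametric Gomory Cuts: A Data-Independent Iteration Bound for Multistage Stochastic Mixed-Integer Programs with Binary States

Claude

*Autonomous unpublished manuscript*

## Abstract

Gade, Küçükyavuz and Sen proved that Benders' decomposition with parametric Gomory cuts is finite for two-stage programs with a binary first stage and pure integer recourse. We consider $H$-stage stochastic mixed-integer programs with binary states, finite support, rational data and bounded node relaxations. We give a nested decomposition algorithm that uses linear programs and a lattice subroutine, never branches, and adds at most one parametric Gomory fractional cut per node in each iteration. If each node passes on at most $d$ state variables and has at most $q$ other integer variables, the algorithm finds an exact optimum, or proves infeasibility, within $3H\,4^d(10q^{5/2})^q$ iterations. This bound does not involve the numerical data, the number of scenarios or the number of continuous variables. For fixed $d$ and $q$ the running time is polynomial, whereas the original algorithm can need exponentially many iterations in fixed dimension. For two stages and fixed $q\ge2$, our $O(2^d)$ bound is optimal among methods that collect one affine minorant per scenario and iteration.

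**Keywords:** Multistage stochastic integer programs, Gomory cuts, nested Benders' decomposition, lattice width, iteration complexity

## 1 Introduction

Gomory's cutting plane method [12] and Benders' decomposition both work by refining a linear program. Gade, Küçükyavuz and Sen [10] joined the two by making the right-hand side of a Gomory cut an affine function of the binary first-stage decision. Their main theorem says that the resulting method, which we call the GKS algorithm, terminates on two-stage problems with pure integer recourse. The proof passes through integer vectors in lexicographic order, with the objective value as the leading coordinate. It therefore needs an integer objective, and the number of iterations it allows grows with the magnitude of the data. In this paper we remove both limitations, together with the restriction to two stages.

Let $V_1,\dots,V_H$ be the node sets of the stages, where $V_1$ contains only the root. A node $n\in V_t$ with $t<H$ has successors $C(n)\subseteq V_{t+1}$, reached with probabilities $p_{nm}>0$. Nodes of the last stage have no successors. Nodes may share successors, so scenario trees, Markov chains and stagewise independent noise are all covered. For an incoming state $x\in\mathbb B^{d_{t-1}}$, where $\mathbb B=\{0,1\}$, define

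$$f_n(x)=\min\; g_n(s,y,u)+F_n(s) \tag{1}$$
$$T_nx+W_n(s,y)+G_nu\ge r_n \tag{2}$$
$$s\in\mathbb B^{d_t},\quad y\in\mathbb Z^{q_t},\quad u\text{ continuous}. \tag{3}$$

Here $F_n(s):=\sum_{m\in C(n)}p_{nm}f_m(s)$ and $d_0=d_H=0$. An infeasible problem has value $+\infty$. We seek the value at the root and an optimal policy. Put $d:=\max_t d_t$ and $q:=\max_t q_t$. We assume the following.

(A1) The sets $V_t$ are finite, and all $p_{nm}$ are multiples of $1/D$ for a positive integer $D$.

(A2) The data in (2) and the coefficients of the affine functions $g_n$ are integers.

(A3) The set $R_n$ of real $(x,s,y,u)$ satisfying (2) and $0\le x,s\le1$ is bounded, and $0\le g_n\le\Gamma$ on $R_n$ for a positive integer $\Gamma$.

Rational data can be scaled to satisfy (A2), and the costs can be shifted to be nonnegative. We assume neither feasibility nor relatively complete recourse. The model of [10] has $H=2$, $d_1=n_1$, $q_1=0$, $q_2=n_2$ and no continuous variables. It allows unbounded $y$ but assumes finite optima. Bounds of polynomial encoding length can then be added without changing the recourse value at any feasible first-stage decision [23, Section 17.1].

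We take up three questions about decomposition with Gomory cuts.

1. Can the number of iterations be bounded independently of the data and of the number of scenarios?
2. Can continuous variables be admitted, although they destroy the integrality of the objective?
3. Can the method be nested over many stages, with a bound linear in the horizon?

Under (A1)–(A3), the answer to each is yes. Let $\psi(q):=(10q^{5/2})^q$, with $\psi(0):=1$. Theorem 1 shows that our algorithm stops after at most

$$3\sum_{t=1}^H2^{d_{t-1}+d_t}\,\psi(q_t) \tag{4}$$

iterations. For two stages with a binary first stage this is $3\cdot2^{n_1}(1+\psi(n_2))$.

Each node receives one auxiliary binary variable, whose value zero means that the solution improves on the incumbent. This variable replaces the objective at the head of the lexicographic order, and the general integer variables are ordered along directions of small lattice width. Cuts stay valid when the incumbent improves or a new optimality cut arrives. Hence a single lexicographic scan for each node and state is enough.

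Section 2 reviews earlier work. Section 3 develops the algorithm and Section 4 its variants. Section 5 contains the proofs, and Section 6 gives two lower bounds.

## 2 Literature

The integer L-shaped method [14] solves the scenario problems as integer programs. The GKS algorithm [10] approximates them by Gomory cuts instead, and Zhang and Küçükyavuz [25] extend it to general integer variables in both stages. Qi and Sen [20] treat mixed-integer recourse with multi-term disjunctions. These papers establish finite convergence. Scaled cuts [24, 22] handle general mixed-integer states and converge in the limit.

For multistage problems with binary states, SDDiP [27] is finitely convergent. Zhang and Sun [26] prove an iteration bound linear in the horizon for finite state spaces; see also Leclère [15]. These results rely on exact solution of the mixed-integer node problems. Qu, Yan and Kuo [21] study another decomposition scheme for multistage integer programs. A conference abstract [28] announces a finite method for binary states that replaces integer subproblems by multi-term disjunctive cuts. We know of no data-independent iteration bound for a decomposition method that approximates general integer node problems by Gomory cuts.

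On the deterministic side, Cook, Coullard and Turán [7] use flatness to show that integer-free polytopes have cutting plane refutations whose length depends only on the dimension. Our count in Lemma 3 follows their recursion. Bhardwaj and Narayanan [4] give an algorithmic version with split cuts. They also optimize an integer objective with $O_q(G+1)$ split cuts, where $G$ is the integrality gap. Their cuts lie in the original space and remove a cost-minimizing vertex. Ours use one extra variable and remove a vertex that is optimal for a different order. In exchange they are fractional cuts, the objective may involve continuous variables, and the factor $G$ disappears.

Several other ingredients are borrowed. Adaptive lexicographic orders appear in Balas, Fischetti and Zanette [2] and in Lee [16]. Searching only for improving solutions goes back, in Benders' decomposition, to Geoffrion and Graves [11]. Proving a bound by refuting its negation is studied in [7, 8]. Our lattice subroutine is one step of Lenstra's algorithm [17], and moving the objective level until the body is flat is used by Eisenbrand [9]. Chvátal–Gomory cuts for a projection onto the integer variables are studied in [6]. What we add is a scheme in which cuts obtained under a falling cutoff remain valid for all states, and the resulting bound for nested decomposition.

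## 3 Parametric Gomory Cuts for Nested Decomposition

### 3.1 Node Approximations

For integer $(x,s,y)$, let $g_n^*(x,s,y)$ be the minimum of $g_n$ over the feasible $u$. Put $v_n(x,s,y):=g^*_n(x,s,y)+F_n(s)$, so that $f_n(x)=\min_{s,y}v_n(x,s,y)$.

Let $\Delta$ be a positive integer bounding the absolute subdeterminants of all $G_n$, for instance the Hadamard bound. Define

$$S:=\sum_{t=1}^H|V_t|\,2^{d_{t-1}},\qquad \varepsilon:=D^{-H}\Delta^{-(S+2)},\qquad M:=H\Gamma+1. \tag{5}$$

For a binary vector $\bar x$, let $\xi_l:=x_l$ if $\bar x_l=0$ and $\xi_l:=1-x_l$ if $\bar x_l=1$. The Hamming distance $\delta(x,\bar x):=\sum_l\xi_l$ is affine in $x$.

Node $n$ keeps a list $L_n$ of affine minorants of $F_n$, initially $\{0\}$. For each state $x'$ it keeps an upper bound $U_n(x')$, initially $+\infty$, and an incumbent attaining that bound once it is finite. Each pair $(n,x')$ is *open* at first and may later be *closed*. Only visited pairs need to be stored.

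We introduce a binary variable $b$. The polytope $P_n$, in the variables $(x,b,s,y,u)$, is defined by the rows of $R_n$, the bounds $0\le b\le 1$, the feasibility and Gomory cuts generated so far, and the *cutoff rows*

$$g_n(s,y,u)+\ell(s)\le U_n(x')-\varepsilon+M\big(b+\delta(x,x')\big),\qquad \ell\in L_n,\ \ U_n(x')<\infty. \tag{6}$$

We write $P_n(\bar x)$ for its section at $x=\bar x$. Lower bounds come from the linear program

$$\begin{aligned}\mathrm{LP}_n(x):=\min\ &\eta\\ &(b,s,y,u)\in P_n(x)\\ &\eta\ge g_n(s,y,u)+\ell(s), &&\ell\in L_n\\ &\eta\ge U_n(x')\big(b-\delta(x,x')\big), &&U_n(x')<\infty.\end{aligned} \tag{7}$$

**Remark 1.** When $U_n(x')$ falls, the rows (6) tighten, but the last rows of (7) may loosen. For this reason the latter are kept out of $P_n$, and no Gomory cut is derived from them.

A node $m$ reports to its predecessors at a state $\bar x$ as follows. It reports *infeasible* if $\mathrm{LP}_m(\bar x)$ is infeasible, or if $(m,\bar x)$ is closed with $U_m(\bar x)=\infty$. Otherwise an optimal dual solution of (7) gives an affine minorant $\alpha+\sum_l\beta_l\xi_l$ of $\mathrm{LP}_m$ with $\alpha=\mathrm{LP}_m(\bar x)$. We round it so that encoding lengths do not grow from stage to stage. With $[\beta]:=\varepsilon\lfloor\min(\beta,M)/\varepsilon\rfloor$, the node reports

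$$\ell_m(x):=\alpha'+\sum_l\max\big(-dM,[\beta_l]\big)\,\xi_l, \tag{8}$$

where $\alpha':=\alpha$ if $(m,\bar x)$ is closed and $\alpha':=[\alpha]$ otherwise.

### 3.2 Cut Generation

Let $w:=(b,s,y)\in\mathbb R^\nu$, and scale the rows of $P_n$ to have integer coefficients. Let $\hat G$ be the matrix of their $u$-coefficients. Each extreme ray of $\{\lambda\ge0:\lambda^\top\hat G=0\}$, taken as a primitive integer vector, combines the rows into a *projected row* $\sigma(x,w)\ge0$. The projected rows describe the projection of $P_n$ onto $(x,w)$. They need not be listed, because Proposition 2(d) finds the ones we use. Without continuous variables they are just the rows of $P_n$.

Let $a_0,a_1,\dots$ be a finite list of integer vectors spanning $\mathbb R^\nu$. Let $\bar w$ minimize $(a_0^\top w,a_1^\top w,\dots)$ lexicographically over $P_n(\bar x)$. A *lexicographic basis* consists of projected rows $\sigma_1,\dots,\sigma_\nu$ that vanish at $(\bar x,\bar w)$, have linearly independent $w$-parts, and give a tableau

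$$a_i^\top w+\sum_{j=1}^\nu\tau_{ij}\sigma_j+\sum_l\gamma_{il}\xi_l=\rho_i,\qquad \rho_i:=a_i^\top\bar w, \tag{9}$$

in which the first nonzero entry of each column $(\tau_{ij})_i$ is negative. Put $\phi(\beta):=\lceil\beta\rceil-\beta$. As in [10], a row with $\rho_i\notin\mathbb Z$ yields the parametric Gomory cut

$$\sum_j\phi(\tau_{ij})\sigma_j\ \ge\ \phi(\rho_i)-\sum_l\phi(\gamma_{il})\xi_l. \tag{10}$$

### 3.3 The Algorithm

The list begins with the coordinates $b,s_1,\dots,s_{d_t}$ and continues with forms in $y$ supplied by a lattice subroutine. Put $\kappa:=\lfloor 8q_t^{5/2}\rfloor+1$.

The subroutine takes a nonempty face $\Phi$ of $P_n(\bar x)$. Let $K$ be the projection of $\Phi$ onto $y$, and let $y^\circ$ be the $y$-part of a vertex minimizing $g_n$ over $\Phi$. The subroutine returns one of the following (Proposition 3):

- a *point* $\bar y\in\mathbb Z^{q_t}\cap\frac12(y^\circ+K)$;
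- a *direction* $a\in\mathbb Z^{q_t}$ such that at most $\kappa$ of the hyperplanes $a^\top y=h$, $h\in\mathbb Z$, meet $K$, and none of them contains $K$.

For each pair $(n,\bar x)$, directions are stored at *prefixes*. The shortest prefixes are $\pi=(0,\bar s)$ with $\bar s$ binary, and for these $\Phi(\pi):=P_n(\bar x)\cap\{b=0,\ s=\bar s\}$. Once a direction $a_\pi$ is stored at $\pi$, each integer $h$ gives a prefix $(\pi,h)$ with $\Phi(\pi,h):=\Phi(\pi)\cap\{a_\pi^\top y=h\}$. These sets always refer to the current $P_n$. Stored directions are never changed.

**Procedure STEP$(n,\bar x)$**

1. If $P_n(\bar x)$ has no point with $b<1$, close $(n,\bar x)$ and return.
2. Minimize $b,s_1,\dots,s_{d_t}$ lexicographically over $P_n(\bar x)$. If one of the minima is fractional, add cut (10) for the first such row and return. Otherwise let $\pi=(0,\bar s)$ be the vector of minima.
3. While no direction is stored at $\pi$, run the subroutine on $\Phi(\pi)$.
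   - (a) If it returns a direction, store it as $a_\pi$.
   - (b) If it returns a point and $(m,\bar s)$ is open for some $m\in C(n)$, return the *request* $\bar s$.
   - (c) If it returns a point $\bar y$ and all these pairs are closed, set $U_n(\bar x)\leftarrow g_n^*(\bar x,\bar s,\bar y)+\sum_mp_{nm}U_m(\bar s)$. Record $(\bar s,\bar y)$ as the incumbent and update (6). If $\Phi(\pi)$ is now empty, return.
4. Let $\rho$ be the minimum of $a_\pi^\top y$ over $\Phi(\pi)$. If $\rho\notin\mathbb Z$, add cut (10) for this row and return. Otherwise set $\pi\leftarrow(\pi,\rho)$ and go to line 3.

When a cut is generated, the list $a_0,a_1,\dots$ consists of the forms minimized so far in the call, followed by the unit vectors.

**Algorithm 1** Nested Decomposition with Parametric Gomory Cuts

While the root pair is open, perform the following iteration.

- *Forward pass.* Start with $t=1$ and the empty state $x^0$. Call STEP$(n,x^{t-1})$ for every $n\in V_t$ with $(n,x^{t-1})$ open. If some call returns a request, let $x^t$ be one of the requests, increase $t$, and repeat. Otherwise set $t^*\leftarrow t$.
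- *Backward pass.* For $t=t^*,\dots,2$, collect the reports of all $m\in V_t$ at $x^{t-1}$, and treat each $n\in V_{t-1}$ as follows. If a successor of $n$ reports infeasible, add the feasibility cut $\delta(s,x^{t-1})\ge1$ to $P_n$. Otherwise add the optimality cut $\sum_mp_{nm}\ell_m$ to $L_n$.

Return the upper bound of the root and the incumbents.

## 4 Alternative Implementations

### 4.1 A Mixed-Integer Master Problem

For $H=2$ with a binary first-stage feasible set $X$, the master problem of [10] can be retained. Each iteration solves the master over $X$, with the cuts collected so far, and obtains $x^k$. If the master is infeasible, or all scenario pairs at $x^k$ are closed, we stop. Otherwise we call STEP for the open pairs at $x^k$ and perform the backward pass.

### 4.2 Additional Cuts

Between calls, one may add to $P_n$ any finite set of rational inequalities valid for its points with integer $(x,w)$. Examples are rounds of cuts and the cuts that the GKS algorithm would generate.

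### 4.3 Gomory Mixed Integer Cuts

The projection can be avoided. Append the coordinates of $u$ to the list, and take (9) from a lexicographic basis of $P_n(\bar x)$ itself. Replace (10) by

$$\sum_j\chi(\tau_{ij})\sigma_j+\sum_l\chi(\gamma_{il})\xi_l\ge\phi(\rho_i),\qquad \chi(\tau):=\max\Big(-\tau,\ \frac{\tau\,\phi(\rho_i)}{1-\phi(\rho_i)}\Big). \tag{11}$$

### 4.4 Polynomial-Time Iterations

The lattice subroutine computes shortest and closest vectors. These computations can be replaced by LLL reduction [18] and nearest-plane rounding [1], at the price of a larger $\kappa$.

## 5 Finite Convergence and the Iteration Bound

We begin with three facts that do not depend on the course of the algorithm.

**Proposition 1.** *There is a positive integer $\Pi\le\Delta^S$ such that all finite values of $f_n$ and $F_n$ are multiples of $1/(D^H\Pi)$. Distinct finite values of $v_n$ differ by at least $\varepsilon$.*

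*Proof.* A finite value of $g_n^*$ is attained at a vertex of a polytope with matrix $G_n$ and an integer right-hand side. Its denominator is therefore at most $\Delta$. Fix a minimizer for each of the at most $S$ pairs with $f_n(x)<\infty$, and let $\Pi$ be the product of the denominators of their stage costs. Backward induction gives $D^{H-t}\Pi f_n(x)\in\mathbb Z$ for $n\in V_t$, and the first claim follows. A difference of two values of $v_n$ involves two further values of $g_n^*$, so its denominator is at most $D^H\Delta^{S+2}$. □

Parts (a) and (b) of the next result are the classical properties of Gomory's cut [12, 10].

**Proposition 2.** *Let $P_n(\bar x)\neq\emptyset$, and let $\rho_i\notin\mathbb Z$ in (9).*

*(a) Cut (10) has integer coefficients in $(x,w)$ and holds at every point of $P_n$ with integer $(x,w)$.*

*(b) If a point of $P_n(\bar x)$ satisfies (10) and has $a_h^\top w=\rho_h$ for all $h<i$, then $a_i^\top w\ge\lceil\rho_i\rceil$.*

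*(c) If $E\ge1$ bounds the absolute coefficients of $\sigma_1,\dots,\sigma_\nu$, constants included, then $(2d+q+2)E$ bounds those of the cut.*

*(d) A lexicographic basis exists and can be found in time polynomial in the size of $P_n$ and of the list.*

*Proof.* By (9), the slack of (10) equals

$$\zeta:=a_i^\top w+\sum_j\lceil\tau_{ij}\rceil\sigma_j+\sum_l\lceil\gamma_{il}\rceil\xi_l-\lceil\rho_i\rceil .$$

This function has integer coefficients, and the form (10) shows that $\zeta>-1$ on $P_n$. This proves (a).

For (b), we have $\xi=0$. Induction on $h$ in (9) gives $\sigma_j=0$ whenever the first nonzero entry of column $j$ lies in a row $h<i$. All other columns have $\tau_{ij}\le0$. Hence $0\le\zeta\le a_i^\top w-\lceil\rho_i\rceil$.

Part (c) holds because the slack of (10) combines at most $\nu+d+1\le 2d+q+2$ functions, with multipliers of absolute value below one.

For (d), call a nonzero vector $e$ an *edge vector* if it is orthogonal to $\nu-1$ linearly independent $w$-parts of projected rows. By Cramer's rule, projected rows have polynomial size, and so do edge vectors after integer scaling. We can thus choose $\theta>0$ of polynomial size such that $c:=\sum_i\theta^ia_i$ has the following property: for every edge vector $e$, the number $c^\top e$ has the sign of the first nonzero $a_i^\top e$. In particular, $c^\top e\neq0$.

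Minimize $c^\top w$ over $P_n(\bar x)$. An optimal dual solution lies in the cone $\{\lambda\ge0:\lambda^\top\hat G=0\}$. Decompose it into extreme rays and apply Carathéodory's reduction, both of which take polynomial time. This expresses $c$ as a positive combination of linearly independent $w$-parts of projected rows that are tight at the optimum.

There are $\nu$ of these rows. Otherwise, since $P_n(\bar x)$ is bounded, we could extend them to $\nu-1$ independent ones and obtain an edge vector orthogonal to $c$. Each column $e_j$ of the inverse basis matrix is then an edge vector with $c^\top e_j>0$. Since $\tau_{ij}=-a_i^\top e_j$, the columns of (9) have the required signs. These signs also show that the basic solution is $\bar w$. □

For the lattice subroutine we use two published results. If $\Lambda$ is a lattice of rank $k$ with covering radius $\mu$, then its dual contains a nonzero vector of length at most $k/(2\mu)$ [3]. Shortest and closest vectors in a rational lattice of rank $k$ can be computed deterministically in time $2^{O(k)}$ times a polynomial in the input size [19].

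**Proposition 3.** *The subroutine of Section 3.3 can be implemented in time $2^{O(q)}$ times a polynomial in the size of $P_n$ and of the equations defining $\Phi$. The size of its output is polynomial in the size of $P_n$ alone.*

*Proof.* Let $k=\dim K$. By linear programming, find $y$-parts $y^0,\dots,y^k$ of vertices of $\Phi$ that span the affine hull of $K$. Use the coordinates $\beta$ defined by $y=y^0+\sum_i\beta_i(y^i-y^0)$.

While some vertex of $\Phi$ has $|\beta_i|>2$, replace $y^i$ by the $y$-part of that vertex. Each exchange at least doubles the volume of the simplex. Vertices of $\Phi$ are vertices of $P_n(\bar x)$ and have polynomial size, so there are polynomially many exchanges. At the end, $K$ contains the standard simplex and lies in $[-2,2]^k$.

Suppose the affine hull of $K$ contains no integer point. Then the Hermite normal form gives an integer vector $a$ such that $a^\top y$ is a nonintegral constant on $K$ [23, Corollary 4.1a], and we return $a$. In the remaining case, if $k=0$, we return the single point of $K$.

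Now let $k\ge1$. In $\beta$-coordinates, the integer points of the affine hull form a translate of a rational lattice $\Lambda$ of rank $k$. The standard simplex contains the ball of radius $1/(2k)$ about $(1/(2k),\dots,1/(2k))$. Thus $\frac12(y^\circ+K)$ contains a ball of radius $1/(4k)$ with a known rational center. Compute the integer point closest to this center, and return it if it lies in the ball.

Otherwise $\mu>1/(4k)$, so a shortest nonzero dual vector has length less than $2k^2$. It defines a nonzero linear function on the direction space of $K$ that is integral at the integer vectors of this space. Extend a basis of these integer vectors to a basis of $\mathbb Z^{q_t}$. The function then extends to $a^\top y$ with $a$ integral. This form is not constant on $K$, and its range on $K$ has length less than $4\sqrt k\cdot2k^2$. So $a$ is a valid direction.

The output is computed from $y^\circ,y^0,\dots,y^k$ alone, which gives the size bound. □

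The next lemma shows that all approximations are valid. Its part (i) also shows that $P_n$ only shrinks.

**Lemma 1.** *The following statements hold throughout Algorithm 1.*

*(i) Each finite $U_n(x)$ is the value of $v_n$ at the incumbent, and $U_n(x)$ never increases.*

*(ii) Let $v_n(x,s,y)<\infty$, and let $u$ attain $g_n^*(x,s,y)$. Then $(x,1,s,y,u)\in P_n$. If $v_n(x,s,y)<U_n(x)$, then also $(x,0,s,y,u)\in P_n$.*

*(iii) For binary $x$ we have $\mathrm{LP}_n(x)\le f_n(x)$. If $(n,x)$ is closed, then $U_n(x)=f_n(x)$, and if this value is finite it equals $\mathrm{LP}_n(x)$.*

*(iv) Every $\ell\in L_n$ satisfies $\ell\le F_n$ at binary vectors, and feasibility cuts exclude only states with $F_n=\infty$.*

*(v) Whenever line 3(c) is entered, $F_n(\bar s)<\infty$ and some $\ell\in L_n$ has $\ell(\bar s)=F_n(\bar s)$.*

*Proof.* We use induction over the operations performed. All statements hold initially.

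(v) In the last stage the function $\ell=0$ qualifies. In a stage $t<H$, consider the iteration in which the last of the pairs $(m,\bar s)$, $m\in C(n)$, was closed. It precedes the current iteration, because stage $t+1$ is visited after stage $t$. Its backward pass gave node $n$ a cut generated at $\bar s$. This was not a feasibility cut, since $\Phi(\pi)\ne\emptyset$. By (iii) and (8), it is an optimality cut with value $F_n(\bar s)<\infty$ at $\bar s$.

(i) By (iii), line 3(c) computes $v_n(\bar x,\bar s,\bar y)$. The vector $\bar y$ is the $y$-part of a point of $\Phi(\pi)$. If the old bound is finite, this point satisfies (6) for $x'=\bar x$ and the function $\ell$ in (v). The new bound is therefore smaller.

(ii) The set of points that $P_n$ must contain only shrinks. Gomory cuts keep these points by Proposition 2(a), and feasibility cuts keep them by (iv). At such a point, the left side of (6) is at most $v_n(x,s,y)\le H\Gamma$. If $b+\delta(x,x')\ge1$, the right side is at least $M-\varepsilon\ge H\Gamma$. Otherwise $b=0$ and $x=x'$, and Proposition 1 gives $v_n(x,s,y)\le U_n(x)-\varepsilon$.

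(iii) Suppose $f_n(x)<\infty$. Take an optimal $(s,y,u)$ and $\eta=f_n(x)$. Set $b=0$ if $f_n(x)<U_n(x)$ and $b=1$ otherwise. By (ii) and (iv), this point is feasible in (7). If the pair is closed, then $b=1$ throughout $P_n(x)$, so (ii) excludes $f_n(x)<U_n(x)$. When $U_n(x)$ is finite, the last rows of (7) then give $\eta\ge U_n(x)$.

(iv) By (iii), reports of infeasibility are correct and the dual function is a minorant of $f_m$. Since $\xi\ge0$, rounding its coefficients down preserves this. Afterwards the constant and all coefficients are at most $M$. Raising a coefficient to $-dM$ affects only binary points with $\xi_l=1$. At those points $\ell_m\le M+(d-1)M-dM=0\le f_m$. □

**Lemma 2.** *For a given pair and prefix, line 3(c) is executed at most $1+\log_2(\Gamma/\varepsilon)$ times. A call of STEP visits at most $q_t+1$ prefixes.*

*Proof.* Let $[g^-,g^+]$ be the range of $g_n$ on $\Phi(\pi)$ before an execution. The vector $\bar y$ is the $y$-part of the midpoint between a minimizer of $g_n$ and another point of $\Phi(\pi)$. So the new bound is at most $\frac12(g^-+g^+)+F_n(\bar s)$. By Lemma 1(v), the updated rows (6) force

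$$g_n\le\tfrac12(g^-+g^+)-\varepsilon\quad\text{on }\Phi(\pi).$$

The length of the range, initially at most $\Gamma$, is thus at least halved. If it was below $2\varepsilon$, the set becomes empty. This proves the first claim. If $\Phi(\pi)$ stays nonempty, it remains the lexicographically optimal face for the forms minimized so far, so the call can continue.

Let $K$ be the projection of $\Phi(\pi)$ at the time when $a_\pi$ is stored. At all later times, the projection of $\Phi(\pi,h)$ lies in $K\cap\{a_\pi^\top y=h\}$, whose dimension is less than that of $K$. This proves the second claim. □

We can now count the work spent on one pair over the entire run.

**Lemma 3.** *For $n\in V_t$ and a state $\bar x$, at most $2^{d_t+1}\psi(q_t)$ calls of STEP$(n,\bar x)$ end by adding a cut or by emptying $\Phi(\pi)$. Hence at most $3\cdot2^{d_t}\psi(q_t)$ calls end without a request.*

*Proof.* Label a cut by the integer minima that precede its row, together with the ceiling of its fractional minimum. The preceding minima determine which forms are used. By Proposition 2(b), and because $P_n$ only shrinks, no label occurs twice. So line 2 adds at most one cut for $b$ and at most $1+2+\dots+2^{d_t-1}=2^{d_t}-1$ cuts for the coordinates of $s$.

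Put $J(k):=2(\kappa+1)^k-1$. Suppose the projection of $\Phi(\pi)$ has dimension at most $k$ when $\pi$ is first reached. We claim that at most $J(k)$ of the calls being counted end at $\pi$ or at an extension of $\pi$.

If no direction is ever stored at $\pi$, there is at most one such call, namely the one that empties $\Phi(\pi)$. Suppose a direction is stored, so that no call ends by emptying $\Phi(\pi)$ in line 3(c). Let $K$ be the projection at the time of storage.

If $k=0$, then $a_\pi^\top y$ has a single nonintegral value on $K$. There is at most one cut and no extension, and $J(0)=1$.

If $k\ge1$, the range of $a_\pi^\top y$ on $K$ contains at most $\kappa$ integers. It therefore meets at most $\kappa+1$ open intervals between consecutive integers. So at most $\kappa+1$ cuts are added at $\pi$, and at most $\kappa$ prefixes $(\pi,h)$ are reached, each with a projection of dimension at most $k-1$. By induction the count is at most

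$$\kappa+1+\kappa J(k-1)=1+2\kappa(\kappa+1)^{k-1}\le J(k).$$

This proves the claim. Summing over $\bar s$, the total is at most

$$2^{d_t}+2^{d_t}J(q_t)=2^{d_t+1}(\kappa+1)^{q_t}\le2^{d_t+1}\psi(q_t).$$

The only other call without a request is the one that closes the pair. □

**Theorem 1.** *Under (A1)–(A3), Algorithm 1 returns an optimal policy for (1)–(3), or proves infeasibility, after at most*

$$3\sum_{t=1}^H2^{d_{t-1}+d_t}\psi(q_t)\ \le\ 3H\,4^d\psi(q)$$

*iterations. A node of stage $t$ receives at most one Gomory cut per iteration and at most $2^{d_{t-1}+d_t+1}\psi(q_t)$ in total. The running time is $2^{O(d+q\log(q+1))}N^{O(1)}$, where $N$ is the encoding length of the input.*

*Proof.* Every call ends by Lemma 2. The last stage makes no requests, so every forward pass ends.

Assign each iteration to $(t^*,x^{t^*-1})$. In that iteration, some node of stage $t^*$ is open at this state. It is either the root or a successor that caused the request. Moreover, every node of that stage that is open at this state receives a call that ends without a request.

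Take any finite set of iterations assigned to the same $(t,x)$, and a node that is open at $x$ at the start of the last of them. This node was open in all of them, so it received a call without a request in each. By Lemma 3, the set has at most $3\cdot2^{d_t}\psi(q_t)$ elements. Summing over $t$ and $x$ gives the iteration bound. Lemma 3 also gives the bound on cuts.

At termination the root is closed, so its upper bound is the optimal value by Lemma 1(iii). Suppose this value is finite. The incumbent of a closed pair with finite value attains $f_n$, and its successor pairs are closed with finite values. Following the incumbents, with $u$ attaining $g_n^*$, is therefore an optimal policy.

It remains to bound the running time. By (5), $\log(1/\varepsilon)\le2^dN^{O(1)}$. By Proposition 1 and (8), the coefficients of every optimality cut are multiples of $\varepsilon/(D^{H+1}\Pi)$ and have absolute value at most $(d^2+1)M$. Together with Lemma 1(i), this shows that every row of $P_n$ other than a Gomory cut has size $2^{O(d)}N^{O(1)}$.

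Gomory cuts do not involve $u$. Hence a projected row is either a Gomory cut or a combination of at most $1+\dim u$ of the other rows. In the second case it has size $2^{O(d)}N^{O(1)}$ by Cramer's rule. By Proposition 2(c), each new cut increases the largest bit length of a projected coefficient by $O(\log(2d+q+2))$.

The number of rows is at most $2^{O(d)}N^{O(1)}$ times the iteration bound. All linear programs therefore have size within the asserted time bound. So do all directions, by Proposition 3. Finally, Lemma 2 limits each call to $O((q+1)(1+\log(\Gamma/\varepsilon)))$ runs of the subroutine. The time bound now follows from Propositions 2(d) and 3. □

**Corollary 1.** *(a) Under the assumptions of [10], and with the bounds on $y$ described in Section 1, the implementation of Section 4.1 finds an optimal solution after at most $3|X|\psi(n_2)+1$ master problems.*

*(b) Under (A1)–(A3), the implementations of Sections 4.2 and 4.3 are exact and satisfy the iteration bound (4).*

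*(c) Under (A1)–(A3), the implementation of Section 4.4 is exact and takes at most $H4^d2^{O(q^2+1)}$ iterations. Each iteration takes time polynomial in the size of the stored data and in $\log(1/\varepsilon)$.*

*Proof.* (a) Scenario nodes make no requests. By the argument of Theorem 1, each $x\in X$ occurs in at most $3\psi(n_2)$ nonfinal iterations. When all pairs at $x^k$ are closed, the master contains a cut that is tight at $x^k$, so $x^k$ is optimal. The scenario values are integers, so we may take $\varepsilon=1$, and the probabilities need not be rational.

(b) Additional cuts preserve Lemma 1(ii) and only shrink $P_n$, which is all that the count requires. Cut (11) is valid, because by (9) it holds both when $a_i^\top w\ge\lceil\rho_i\rceil$ and when $a_i^\top w\le\lfloor\rho_i\rfloor$. In the situation of Proposition 2(b), only slacks with $\tau_{ij}\le0$ can be positive. Then (11) reads $a_i^\top w-\rho_i\ge\phi(\rho_i)$, so that property holds as well.

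(c) In the proof of Proposition 3, let $z$ be the last Gram–Schmidt vector of an LLL-reduced basis of $\Lambda$. Nearest-plane rounding finds an integer point within $2^{k/2-1}\|z\|$ of the center [1, 18]. If this point is outside the ball, the dual vector $z/\|z\|^2$ has length less than $2k\,2^{k/2}$. Lemma 3 then applies with $\kappa=\lfloor8q_t^{3/2}2^{q_t/2}\rfloor+1$. □

Other state variables can be reduced to binary ones, as is done approximately in [27]. The reduction can be made exact. Because the number of bits depends on the data, the next result claims only finiteness.

**Corollary 2.** *Consider a multistage stochastic mixed-integer linear program on a finite scenario tree, with rational data and explicit bounds on all variables. Its states may be general integer or continuous. It can be solved exactly by one run of Algorithm 1 on a model with binary states, followed by the finite nested Benders' method [5] for a multistage linear program.*

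*Proof.* Shift all variables to be nonnegative and write the integer states in binary. Give each child a bounded copy $z'$ of each continuous state component $z$ of its parent. Let $\mathrm{DEF}(e)$ be the deterministic equivalent with $|z'-z|\le e$ in place of $z'=z$, scaled to integer data. Let the integer $\bar\Delta\ge1$ bound the absolute subdeterminants of its matrix, including the objective row and the column of $e$. Put $h:=1/(\bar\Delta^2+1)$.

Now link $z$ and $z'$ only through a bounded integer $k$, by the constraints $hk\le z,z'\le h(k+1)$, and pass $k$ to the child in binary. This model has binary states and relaxes $\mathrm{DEF}(0)$. Its solutions are feasible for $\mathrm{DEF}(h)$. If Algorithm 1 finds it infeasible, we are done. Otherwise fix the original integer variables at the values returned.

Let $\mathrm{OPT}$ be the value of $\mathrm{DEF}(0)$. If it is finite, its denominator is at most $\bar\Delta$. Consider minimizing $e\ge0$ subject to $\mathrm{DEF}(e)$, the fixed integer values, and cost at most $\mathrm{OPT}$, omitting the last condition if $\mathrm{OPT}=\infty$. This linear program has value at most $h$. By Cramer's rule, its value is zero or at least $\bar\Delta^{-2}$, so it is zero. The fixed values therefore extend to an optimal solution, and finding that extension is a multistage linear program. □

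**Remark 2.** The magnitude of the data affects the cost of an iteration, through bit lengths and the loop in line 3, but not the bound (4). In the two-stage case, Theorem 1 does not improve on the running time of enumerating $X$ and solving each scenario by a lattice algorithm. It improves the guarantee for decomposition by Gomory cuts.

## 6 Examples from the Literature

Two classical constructions put the bound in context. The first is the standard triangle of large Chvátal rank [23, Chapter 23]. It shows that the GKS algorithm has no data-independent bound.

**Example 1.** Let $X=\mathbb B$, with zero first-stage cost and a single scenario. For a positive integer $B$, let

$$f(x)=\min\{-y_2:\ y_2+y_3=2By_1,\ \ y_2+y_4=2B(1-y_1),\ \ y\in\mathbb Z^4_+\}.$$

The optimal value is $0$. In the $(y_1,y_2)$-plane, the relaxation is the triangle with vertices $(0,0)$, $(1,0)$ and $(\frac12,B)$.

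At either value of $x$, the slack of a parametric fractional cut is an affine function $\zeta(y_1,y_2)$ with integer coefficients that exceeds $-1$ on the current relaxation. Suppose that this relaxation contains $(\frac12,h)$, where $2h$ is a positive integer. Then $\zeta(\frac12,h)\ge-\frac12$, because this value is a half-integer. Also $\zeta(\frac12,0)\ge0$, because the cut keeps $(0,0)$ and $(1,0)$.

If the coefficient of $y_2$ in $\zeta$ is negative, the first inequality gives $\zeta(\frac12,h-\frac12)\ge0$. If it is nonnegative, the second inequality gives the same conclusion. So $(\frac12,B-\frac k2)$ survives $k\le 2B$ cuts, and the lower bound stays negative while $k<2B$.

The GKS algorithm therefore needs at least $2B$ iterations on an input of length $O(\log B)$. The bound of Theorem 1 is the same for every $B$. The argument applies to any method that adds one fractional cut per iteration in the original variables, which explains the need for an auxiliary variable such as $b$.

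The second example uses Jeroslow's parity argument [13]. It shows that the dependence on $n_1$ cannot be improved.

**Example 2.** Let $X=\mathbb B^{n_1}$, with zero first-stage cost and two equally likely scenarios $e\in\{0,1\}$:

$$f_e(x)=\min\Big\{y_2:\ 2y_1+y_2=e+\sum_lx_l,\ \ y\in\mathbb Z_+^2\Big\}.$$

The expected cost is $\frac12$ everywhere. Consider any method whose lower bound is built from the bound $0$ and from affine minorants of $f_0$ and $f_1$ on $X$, with one minorant collected per scenario and iteration.

At a point of odd weight, $f_1=0$. A positive lower bound therefore requires that some minorant of $f_0$ be positive at each such point. Given two distinct odd points, choose a coordinate in which they differ and flip it in both. This gives two even points with the same sum, and $f_0$ vanishes at both. Hence no affine minorant of $f_0$ is positive at two odd points, and at least $2^{n_1-1}$ iterations are needed.

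For each fixed $n_2\ge2$, the $O(2^{n_1})$ bound of Theorem 1 is thus optimal in this class up to a constant factor.

## 7 Conclusions

For bounded rational problems with finite support and binary states, parametric Gomory fractional cuts suffice for exact decomposition with any number of stages and with mixed-integer local decisions. The number of iterations is at most linear in the horizon and is otherwise bounded by the numbers of integer variables per node. This replaces the finiteness theorem of [10] by an explicit bound for a larger class of problems, at the cost of one auxiliary variable per node and a lattice subroutine.

Our results concern worst-case behavior in exact arithmetic, and we have not tested the algorithm computationally. The constants $M$ and $1/\varepsilon$ can be large, so a practical implementation would probably rely on the additional cuts of Section 4.2 for its early lower bounds. We do not claim that the factor $\psi(q)$, or the factor $4^d$ for more than two stages, is best possible.
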